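# Completing the Square: A Short Proof of the Perfect Platonic Representation Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziyin, Xu and Chuang showed that deep linear networks minimizing the entropic loss of stochastic gradient descent (SGD) learn the same representation in every hidden layer, up to scale and rotation. The known proofs differentiate the entropy along parameter symmetries and then solve the resulting matrix equations. We give a proof that needs neither step. We compare a network with one explicit copy of itself and observe that its excess entropy is at least a sum of squares, one for each hidden layer. At a minimum the squares vanish, and one matrix multiplication gives the theorem. The same calculation shows that minima exist, bounds the misalignment of networks that are only nearly optimal, and justifies the limit of small learning rate.

## 1 Introduction

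Independently trained neural networks often represent their inputs in similar ways, an observation known as the Platonic Representation Hypothesis (PRH) [3]. Ref. [1, Theorem 8] gives a model in which the similarity is exact. Two embedded deep linear networks may differ in depth, in width, in their frozen surroundings and in their view of the data. If both minimize the entropic loss, then any hidden layer of one is a scaled rotation of any hidden layer of the other.

This theorem has an elementary explanation. The entropy depends only on the sizes of the forward and backward signals in each layer. For a given forward size, the backward size is smallest only when the layer carries one particular representation. A single network achieves this in all layers at once, so every minimizer must do so too.

**Contributions.** We use this observation to:

1. Prove the perfect PRH with one comparison and one completed square (Section 4).
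2. Bound the misalignment of a network by its excess entropy (Section 5.1).
3. Extend the conclusion to minimizers at a learning rate tending to zero, and to frozen nonlinear encoders (Sections 5.2 and 5.3).

All proofs are in the appendix, and none relies on a result of Refs. [1, 2]. Appendix A.1 is the entire proof of the main theorem for full-rank label noise, the setting made explicit in Ref. [2]. Appendix A.4 removes that assumption.

## 2 Related Work

**Proofs of the Perfect PRH.** The entropic loss is the modified loss of Refs. [4, 5]. Building on Ref. [6], Ref. [1] proves a balance theorem for exponential symmetries, specializes it to neighboring layers, constructs compatible singular value decompositions (SVDs) of all the weights, and solves a recursion for their singular values. The simplest general proof we know of is that of Ziyin and Chuang [2], who treat one hidden layer at a time. They differentiate along a matrix exponential, assemble a balance equation between gradient covariances, and reduce it to two quadratic matrix equations, whose general solution they quote. For the identity teacher with square layers, Ref. [7] differentiates with respect to Gram matrices instead. Ref. [8] computes the sharpness of the same minima, and Ref. [9] relates alignment to robustness against parameter noise.

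The table compares the general proofs. All three compute the per-sample gradient and use the SVD of the weighted teacher.

| | Ref. [1] | Ref. [2] | This paper |
|---|---|---|---|
| Use of minimality | derivatives along symmetries | derivatives along symmetries | comparison with one network |
| Matrix equations to solve | a system coupling all layers | a quadratic pair per layer | none |
| Final step | joint SVD and a recursion | classification of solutions | one multiplication |

**Nuclear Norm and Flat Minima.** Our ingredients come from matrix factorization. The square we complete is the one behind the classical inequality $\|XY\|_*\le\|X\|_F\|Y\|_F$ [10]. Ref. [11] uses the nuclear norm to analyze flat minima of two-layer models. Closest to our argument is Gatmiry et al. [12, Lemma 4], who find the minimum value of the isotropic version of our Eq. (3). They combine this inequality with the AM–GM inequality and exhibit one minimizer. Our comparison network has the shape of theirs, and the value $S_*$ in Theorem 2 is the weighted form of their formula. Its outer layers are written with the square-root balancing formula of control theory [13]. What we add is to match its scales to the given network and to keep the remainder of the square. This identifies the representations of *every* minimizer.

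## 3 Entropic Loss of an Embedded Linear Network

We use the model of Ref. [1]. The labels are $y=Vx+\epsilon$, where $x$ and $\epsilon$ are independent and centered, with covariances $\Sigma_x$ and $\Sigma_\epsilon$. We take $x$ to have finite fourth moments, so that the entropy is finite. A network has trainable weights $\theta=(W_1,\dots,W_D)$ with $D\ge2$, and frozen invertible matrices $M_1,M_2,M_3$. Its end-to-end map, representations and loss are
$$
V_\theta=M_1W_D\cdots W_1M_2M_3,\qquad h_i(x)=W_i\cdots W_1M_2M_3x,\qquad \ell=\|V_\theta x-y\|^2 .
$$
For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_*$ is the sum of the singular values.

With no weight decay and minibatches $\mathcal B$ of $n$ independent samples, the entropic loss is
$$
F_\eta=L+\eta S,\qquad L=\mathbb E\,\ell,\qquad S=\frac14\,\mathbb E_{\mathcal B}\Big\|\frac1n\sum_{\mathcal B}\nabla_\theta\ell\Big\|^2. \tag{1}
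$$
The theorem concerns the regime $\eta\to0_+$. As in Refs. [1, 2], this means minimizing $S$ over the global minima of $L$. We call a solution an **entropic minimum**.

Since $L=\operatorname{Tr}\Sigma_\epsilon+\|(V_\theta-V)\sqrt{\Sigma_x}\|^2$, we say that $\theta$ **fits** if $V_\theta\sqrt{\Sigma_x}=V\sqrt{\Sigma_x}$. Fitting is possible exactly when all hidden widths are at least $\operatorname{rank}(V\sqrt{\Sigma_x})$.

Write the compact SVD of the weighted teacher as
$$
V':=\sqrt{\Sigma_\epsilon}\,V\sqrt{\Sigma_x}=P\Lambda Q^T,\qquad d:=\operatorname{rank}V',\qquad \nu:=\operatorname{Tr}\Lambda,
$$
where $P^TP=Q^TQ=I_d$ and $\Lambda$ is positive diagonal. For $0\le i\le D$, cut the network into a forward and a backward half:
$$
H_i:=W_i\cdots W_1M_2M_3\sqrt{\Sigma_x},\qquad G_i:=\sqrt{\Sigma_\epsilon}\,M_1W_D\cdots W_{i+1}. \tag{2}
$$
The ends $H_0$ and $G_D$ do not depend on $\theta$. If $\theta$ fits, then $G_iH_i=V'$ for every $i$, and the chain rule shows that $S(\theta)$ equals
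$$
\Phi(\theta):=\frac1n\sum_{i=1}^D\|G_i\|^2\,\|H_{i-1}\|^2. \tag{3}
$$

## 4 Emergence of Perfect Alignment

Define
$$
p(x):=\Lambda^{1/2}Q^T\Sigma_x^{-1/2}x\in\mathbb R^d,
$$
with a pseudoinverse if $\Sigma_x$ is singular. This map depends on the data alone. The following theorem says that every hidden layer learns it.

**Theorem 1.** (Perfect PRH [1]) *Let $V'\ne0$. Let $\theta$ be an entropic minimum of a network whose hidden widths exceed $d$; if $\Sigma_\epsilon$ is invertible, width $d$ is also allowed. For each $1\le i<D$ there are $t_i>0$ and $U_i$ with $U_i^TU_i=I_d$ such that*
$$
h_i(x)=t_iU_i\,p(x)\qquad\text{for all }x\in\operatorname{range}\Sigma_x .
$$
*Consequently, for two such networks $A$ and $B$, each with its own depth, widths and $M_1,M_2,M_3$, any hidden layers $i$ and $j$ satisfy, for the same $x$,*
$$
h_i^A(x)=c_0R\,h_j^B(x),\qquad c_0=t_i^A/t_j^B,\qquad R=U_i^A(U_j^B)^T .
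$$

The proof builds a copy $\tilde\theta$ of the network whose hidden layers carry multiples of $p(x)$, scaled to have the same sizes as the original layers. Expanding a square then gives
$$
\Phi(\theta)-\Phi(\tilde\theta)\ \ge\ \frac1n\sum_{i=1}^{D-1}\|H_{i-1}\|^2\,\big\|G_i^TPQ^T-t_i^{-2}H_i\big\|^2 . \tag{4}
$$
At a minimum, therefore, the forward half of the network mirrors its backward half. The Gram matrix of the forward half can then be read off from the product of the two halves, which is the teacher.

**The Hypotheses.** When $\Sigma_x$ is invertible, the conclusion holds for every $x$. Two conditions are implicit in Ref. [1], and neither can be dropped. The first is $x\in\operatorname{range}\Sigma_x$: the loss does not constrain the first layer on other inputs. The second is $V'\neq0$: without label noise, for example, every fitting network has $S=0$.

**Representations and Weights.** The proof never solves for the weights, and in fact they are not determined up to rotations. Take $D=3$, scalar data with $V,\Sigma_x,\Sigma_\epsilon,M_1,M_2,M_3$ all equal to $1$, and
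$$
W_1=(1,0)^T,\qquad W_2=\operatorname{diag}(1,s),\qquad W_3=(1,0).
$$
For every $s$ this network has $S=3/n$, which is minimal by Theorem 2 below. The rank-$d$ description of the weights in Ref. [1, Theorem 12] thus omits some minima. The representations are unaffected.

## 5 Implications

### 5.1 Approximate Alignment

Because the proof is an inequality, it also applies away from the minimum. Define the misalignment of layer $i$ by
$$
\delta_i:=\Big\|\frac{H_i^TH_i}{\|H_i\|^2}-\frac{Q\Lambda Q^T}{\nu}\Big\|_* .
$$
The two matrices represent the kernels $h_i(x)^Th_i(x')$ and $p(x)^Tp(x')$ in whitened coordinates, normalized to have trace one.

**Theorem 2.** (Entropic Cost of Misalignment) *Let $V'\neq0$ and suppose that the network can fit. The infimum of $S$ over fitting parameters is*
$$
S_*=\frac Dn\big(\|H_0\|\,\|G_D\|\,\nu^{D-1}\big)^{2/D},
$$
*and it is attained if $\Sigma_\epsilon$ is invertible. Every fitting $\theta$ satisfies*
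$$
\prod_{i=1}^{D-1}(1+\delta_i^2)\le\Big(\frac{S(\theta)}{S_*}\Big)^D. \tag{5}
$$

The relative excess entropy thus controls all layers at once, with no dependence on widths or condition numbers.

### 5.2 The Limit of Small Learning Rate

One may also read $\eta\to0_+$ literally, by minimizing $F_\eta$ and then letting $\eta$ shrink. Such minimizers need not fit, and their weights need not stay bounded. Eq. (5) handles both difficulties.

**Theorem 3.** (Limiting Alignment) *Under the assumptions of Theorem 2, suppose that $F_\eta(\theta_\eta)\le\inf F_\eta+o(\eta)$ as $\eta\to0_+$. Then $\delta_i(\theta_\eta)\to0$ for every hidden layer $i$.*

### 5.3 Nonlinear Encoders

Ref. [2] asks how far the frozen parts of the model can be made nonlinear. Once the network can fit, Appendix A.1 uses neither the invertibility of $M_1,M_2,M_3$ nor $\mathbb Ex=0$, provided $\Sigma_x$ denotes the second moment.

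Suppose then that two networks receive frozen nonlinear features $\varphi_A(z)$ and $\varphi_B(z)$ of a common input $z$, and that each can represent the noiseless target exactly. Take $x=(\varphi_A(z),\varphi_B(z))$, and let each network's $M_3$ be the projection onto its own features. The proof applies unchanged, so the hidden layers are perfectly aligned for almost every $z$.

## 6 Conclusion

The perfect PRH follows from comparing a network with one aligned copy of itself. The remainder in this comparison measures misalignment, so the exact and approximate statements come from the same calculation. As in Refs. [1, 2], the results describe minimizers of the first-order entropic loss, and they do not show that SGD converges to them. Eq. (5) may help with that question, since it reduces the alignment of a fitting network to an estimate of one scalar.

## A Theory

### A.1 Proof of Theorem 1

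*Proof.* Let $\Sigma_\epsilon$ be invertible; see A.4 for the singular case. Then $d=\operatorname{rank}(V\sqrt{\Sigma_x})$, so the minima of $L$ are the fitting networks, and fitting is equivalent to $G_iH_i=V'$. In particular, no $H_i$ is zero. Put $t_i:=\|H_i\|/\sqrt\nu$ for $1\le i<D$.

**The entropy.** By the chain rule,
$$
\nabla_{W_i}\ell=-2g_ih_{i-1}^T,\qquad g_i:=(M_1W_D\cdots W_{i+1})^T(y-V_\theta x). \tag{6}
$$
In a fitting network, $y-V_\theta x=\epsilon$. So $g_i$ is centered and independent of $h_{i-1}$, and their mean squared norms are $\|G_i\|^2$ and $\|H_{i-1}\|^2$. Averaging $n$ independent centered gradients divides the mean square by $n$. Hence $S=\Phi$ on fitting networks.

**The copy.** Define $\tilde\theta$ by the following matrices, padded with zeros to the given widths:
$$
\tilde W_1=t_1\Lambda^{-1/2}P^TG_0,\qquad \tilde W_i=\frac{t_i}{t_{i-1}}I_d\quad(1<i<D),\qquad \tilde W_D=\frac1{t_{D-1}}H_DQ\Lambda^{-1/2}.
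$$
Since $G_0H_0=G_DH_D=P\Lambda Q^T$, its halves are, up to the padding,
$$
\tilde H_i=t_i\Lambda^{1/2}Q^T,\qquad \tilde G_i=t_i^{-1}P\Lambda^{1/2}\qquad(1\le i<D). \tag{7}
$$
Their product is $V'$, so $\tilde\theta$ fits. Also $\|\tilde H_i\|^2=\nu t_i^2=\|H_i\|^2$ and $\|\tilde G_i\|^2=\nu t_i^{-2}$.

**The square.** Let $E_i:=G_i^TPQ^T-t_i^{-2}H_i$. Because $\operatorname{Tr}[QP^TG_iH_i]=\operatorname{Tr}\Lambda=\nu$,
$$
\|E_i\|^2=\|G_i^TP\|^2-2\nu t_i^{-2}+\nu t_i^{-2}\ \le\ \|G_i\|^2-\|\tilde G_i\|^2 . \tag{8}
$$
Multiplying by $\|H_{i-1}\|^2/n$ and summing over $1\le i<D$ gives Eq. (4). Since $\theta$ is minimal, $\Phi(\theta)\le\Phi(\tilde\theta)$, so every $E_i$ vanishes. Thus $H_i=t_i^2G_i^TPQ^T$, and
$$
H_i^TH_i=t_i^2\,QP^TG_iH_i=t_i^2\,Q\Lambda Q^T .
$$
Therefore $U_i:=t_i^{-1}H_iQ\Lambda^{-1/2}$ has orthonormal columns, and $H_i=H_iQQ^T=t_iU_i\Lambda^{1/2}Q^T$. For $x\in\operatorname{range}\Sigma_x$, this gives $h_i(x)=H_i\Sigma_x^{-1/2}x=t_iU_i\,p(x)$. The statement about two networks follows on substituting $p=(U_j^B)^Th_j^B/t_j^B$. ∎

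### A.2 Proof of Theorem 2

*Proof.* Eq. (8) used only the factorization $G_iH_i=V'$. It can be rewritten as
$$
\|G_i\|^2\|H_i\|^2\ge\nu^2+\|E_i\|^2\|H_i\|^2 .
$$
Without its last term, this is the general inequality $\|XY\|_*\le\|X\|\|Y\|$. Apply that inequality to
$$
E_i^TH_i=Q\Lambda Q^T-\nu\,\frac{H_i^TH_i}{\|H_i\|^2}
$$
to get $\nu\delta_i\le\|E_i\|\|H_i\|$. Hence $\|G_i\|^2\|H_i\|^2\ge\nu^2(1+\delta_i^2)$. The AM–GM inequality in Eq. (3) now gives
$$
S(\theta)\ge\frac Dn\Big(\|H_0\|^2\|G_D\|^2\prod_{i=1}^{D-1}\|G_i\|^2\|H_i\|^2\Big)^{1/D}\ge S_*\prod_{i=1}^{D-1}(1+\delta_i^2)^{1/D}.
$$

It remains to show that $S_*$ is the infimum. Eq. (7) holds for any positive $t_1,\dots,t_{D-1}$. With $t_0:=\|H_0\|/\sqrt\nu$ and $t_D:=\sqrt\nu/\|G_D\|$, it gives
$$
\Phi(\tilde\theta)=\frac{\nu^2}{n}\sum_{i=1}^D\Big(\frac{t_{i-1}}{t_i}\Big)^2 .
$$
This equals $S_*$ when $t_0,\dots,t_D$ is a geometric progression. If $\Sigma_\epsilon$ is invertible, then $\tilde\theta$ fits and attains $S_*$. Otherwise, apply Eq. (9) below. ∎

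### A.3 Proof of Theorem 3

*Proof.* For any $\theta$, substitute $y-V_\theta x=(V-V_\theta)x+\epsilon$ in Eq. (6). Given the inputs of the batch, the first part of the gradient is fixed and the second is centered. The two parts are therefore orthogonal in mean square. The second contributes $\Phi(\theta)$ to $S(\theta)$, as in A.1, so $S\ge\Phi$ everywhere.

By Theorem 2, $\inf F_\eta\le\operatorname{Tr}\Sigma_\epsilon+\eta S_*$. Hence
$$
\|(V_{\theta_\eta}-V)\sqrt{\Sigma_x}\|^2+\eta\,\Phi(\theta_\eta)\le\eta S_*+o(\eta).
$$
It follows that $V'_\eta:=\sqrt{\Sigma_\epsilon}V_{\theta_\eta}\sqrt{\Sigma_x}$ tends to $V'$, and that $\limsup\Phi(\theta_\eta)\le S_*$.

Now apply Eq. (5) with $V_{\theta_\eta}$ as the teacher. The network $\theta_\eta$ fits this teacher and has entropy $\Phi(\theta_\eta)$ for it. Since $S_*$ is continuous in $V'$, the right side of Eq. (5) tends to $1$. So the misalignments relative to $V'_\eta$ tend to $0$. Finally, $Q\Lambda Q^T/\nu=(V'^TV')^{1/2}/\|V'\|_*$ is continuous at $V'\neq0$, so $\delta_i(\theta_\eta)\to0$. ∎

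### A.4 Singular Label Noise

Appendix A.1 used the invertibility of $\Sigma_\epsilon$ only to see that $\tilde\theta$ and $\theta$ fit. We treat the two points in turn.

**The copy.** It suffices to show that, for a fitting $\theta$ and any positive $t_1,\dots,t_{D-1}$,
$$
\inf\{S(\theta'):\theta'\text{ fits}\}\le\Phi(\tilde\theta). \tag{9}
$$
Build the copy with the same $t_i$, but with $\Sigma_\epsilon+\tau I$ in place of $\Sigma_\epsilon$, where $\tau>0$. The widths suffice because the new weighted teacher factors through every layer of $\theta$. This copy fits, since fitting does not depend on the noise.

Let $\nu_\tau:=\|\sqrt{\Sigma_\epsilon+\tau I}\,V\sqrt{\Sigma_x}\|_*$. By Eq. (7), the squared forward norms of this copy are $\nu_\tau t_i^2$. Its squared backward norms, measured with the smaller covariance $\Sigma_\epsilon$, are at most $\nu_\tau t_i^{-2}$. Letting $\tau\to0$ gives $\nu_\tau\to\nu$ and proves Eq. (9).

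**Networks too narrow to fit.** With singular noise, the narrowest hidden layer $i$ could have a width $k$ with $d<k<\operatorname{rank}Y$, where $Y:=V\sqrt{\Sigma_x}$. Both earlier proofs assume an exact fit and so leave this case out. We show that it contains no entropic minimum.

Let $\theta$ minimize $L$, and put $N:=M_1W_D\cdots W_{i+1}$. Then $NH_i$ is a best approximation of $Y$ of rank at most $k$. Its rank is exactly $k$, since otherwise adding a rank-one piece of the residual would improve it. The normal equations give
$$
N^T(Y-NH_i)=0,\qquad N=YH_i^T(H_iH_i^T)^{-1}.
$$
The first shows that $g_i=N^T\epsilon$ almost surely. The second shows that $\operatorname{rank}G_i\le d<k$.

At a minimum of $L$ the gradient is centered, so $nS=\sum_j\mathbb E\big[\|g_j\|^2\|h_{j-1}\|^2\big]$. Also $\mathbb E\big[\|g_j\|^2\mid x\big]\ge\|G_j\|^2$. In each of the following cases we lower $S$ without changing $V_\theta$.

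- Suppose $G_i\ne0$, so that $G_{i+1}\neq0$. Take a unit vector $u\in\ker G_i$, put $T=I-\frac12uu^T$, and replace $(W_{i+1},W_i)$ by $(W_{i+1}T^{-1},TW_i)$. Since $u^Tg_i=0$ almost surely, only the term $j=i+1$ changes. It falls by at least $\frac34\|G_{i+1}\|^2\|H_i^Tu\|^2$, which is positive because $H_i$ has full row rank.
- Suppose $G_i=0$, so that $g_j=0$ almost surely for $j\le i$. Halve $W_i$ and double $W_D$. Only the term $j=D$ changes. It was at least $\|G_D\|^2\|H_{D-1}\|^2>0$, and it is divided by $4$.

Thus every entropic minimum in Theorem 1 fits, and A.1 applies with Eq. (9). ∎
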